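# A short convergence proof for the Wang–Yuan affine scaling trust region method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the convergence theorem of Wang and Yuan for their affine scaling trust region method for optimization with simple bounds. The theorem says that the iterates have a stationary accumulation point if the level set is compact, the model Hessians are bounded, and the steps are at most of the order of the radius whenever the radius tends to zero. Our proof compares each diagonal entry of the scaling matrix with the distance to the relevant bound, measured in units of the radius and capped at one. Two elementary inequalities result, and they replace the case analyses of the original argument. The objective function needs only one continuous derivative instead of two.

**Keywords:** bound constrained optimization; trust region; affine scaling; global convergence

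## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad l\le x\le u, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ has a continuous gradient $g$ and $-\infty\le l^{(i)}<u^{(i)}\le\infty$ for all $i$. A feasible point $x_*$ is *stationary* if it satisfies the Karush–Kuhn–Tucker conditions, which we write as

$$g^{(i)}(x_*)>0\ \Rightarrow\ x_*^{(i)}=l^{(i)},\qquad g^{(i)}(x_*)<0\ \Rightarrow\ x_*^{(i)}=u^{(i)},\qquad i=1,\dots,n. \tag{2}$$

Affine scaling goes back to Dikin [5]. For problem (1), Coleman and Li [3] scaled the trust region using the distance from each variable to the bound that the negative gradient points towards. Heinkenschloss *et al.* [6] observed that a whole class of scalings can express the optimality conditions. For bound constrained equations, Kanzow and Klug [7] and Bellavia *et al.* [1] derived convergence from a few abstract properties of the scaling. In these works the scaling matrix is a function of the current point.

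Wang and Yuan [12] introduced a scaling that also depends on the trust region radius. They proved that their method has a stationary accumulation point [12, Theorem 3.1], assuming $f\in\mathcal C^2$, a compact level set, bounded model Hessians and a condition on the step lengths. Wang [10,11] used radius-dependent scalings in two other algorithms, which compute their steps differently. We know of no proof of the theorem of [12] other than the original one. That proof uses separate arguments for the feasibility of the Cauchy step, for the curvature along it, and for the passage to the limit.

We prove the same theorem, with $\mathcal C^2$ relaxed to $\mathcal C^1$, by settling these three matters together. Let $D$ be the scaling matrix, $\Delta$ the radius and $r^{(i)}$ the distance used by Coleman and Li, and put $m^{(i)}=\min\{1,r^{(i)}/\Delta\}$. As long as the gradients and radii are bounded, there is a constant $C$ with

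$$m^{(i)}\le D_{ii},\qquad D_{ii}^2\,|g^{(i)}|\le C\,m^{(i)}.$$

The second inequality shows that one explicit step is feasible, lies in the trust region and has a small curvature term. The first turns $Dg\to0$ into (2). Nothing else about the formula for $D$ is needed.

The overall plan, which plays a model decrease against the radius update, is the classical one of Powell [8] (see also [4]) and is also that of [12]. The idea of isolating a few properties of the scaling comes from [1,6,7]. We handle the radius by one inequality linking it to the decrease of $f$, in the spirit of the Lyapunov arguments in [2,9]. Our contribution is the pair of inequalities above and the short proof that they allow. The proof uses no result from the literature.

Section 2 recalls the method, and Section 3 contains the whole proof. Section 4 compares it with the original one, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_1$ for the 1-norm. The $i$th component of a vector $v$ is $v^{(i)}$. We abbreviate $f(x_k)$ and $g(x_k)$ to $f_k$ and $g_k$.

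## 2. The algorithm

The method of this section is that of [12]. Let $\mathcal F=\{x:l\le x\le u\}$ and $\mathcal F^\circ=\{x:l<x<u\}$. For an iterate $x_k\in\mathcal F^\circ$, define $r_k^{(i)}\in(0,\infty]$ by

$$r_k^{(i)}=\begin{cases}x_k^{(i)}-l^{(i)}&\text{if } g_k^{(i)}\ge0,\\ u^{(i)}-x_k^{(i)}&\text{if } g_k^{(i)}<0.\end{cases} \tag{3}$$

Given the radius $\Delta_k>0$ and a constant $\epsilon>0$, set

$$\mathcal S_k=\{i: r_k^{(i)}\le\Delta_k,\ |g_k^{(i)}|\ge\epsilon r_k^{(i)}\},\qquad t_k=\frac1{\Delta_k}\Big(\sum_{j\in\mathcal S_k}r_k^{(j)}|g_k^{(j)}|\Big)^{1/2}. \tag{4}$$

The set $\mathcal S_k$ is the union of the sets $\mathcal S_k^1$ and $\mathcal S_k^2$ of [12], and $g_k^{(i)}\neq0$ for $i\in\mathcal S_k$. The scaling matrix $D_k$ is diagonal, with positive entries

$$(D_k)_{ii}=\begin{cases}t_k\sqrt{r_k^{(i)}/|g_k^{(i)}|},& i\in\mathcal S_k,\\ 1,& i\notin\mathcal S_k.\end{cases} \tag{5}$$

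The model is $q_k(d)=g_k^{\mathrm T}d+\frac12d^{\mathrm T}B_kd$, where $B_k$ is a symmetric matrix. The *Cauchy point* $d_k^c$ minimizes $q_k$ over the segment

$$\{d=-\tau D_k^2g_k:\ \tau\ge0,\ \|D_k^{-1}d\|\le\Delta_k,\ x_k+d\in\mathcal F\}. \tag{6}$$

A trial step is any $s_k$ satisfying

$$\|D_k^{-1}s_k\|\le\Delta_k,\qquad x_k+s_k\in\mathcal F^\circ,\qquad q_k(s_k)\le\beta q_k(d_k^c), \tag{7}$$

where $\beta\in(0,1)$ is fixed. It is assessed by means of

$$\mathrm{Ared}_k=f_k-f(x_k+s_k),\qquad \mathrm{Pred}_k=-q_k(s_k),\qquad \rho_k=\frac{\mathrm{Ared}_k}{\mathrm{Pred}_k}, \tag{8}$$

and the next radius satisfies

$$\Delta_{k+1}\in\begin{cases}[\Delta_k,\ \min\{\gamma_2\Delta_k,\bar\Delta\}]&\text{if }\rho_k>\eta_2,\\ \{\Delta_k\}&\text{if }\eta_1\le\rho_k\le\eta_2,\\ (0,\ \gamma_1\Delta_k]&\text{if }\rho_k<\eta_1.\end{cases} \tag{9}$$

**Algorithm 2.1** (Wang and Yuan [12])

- **Step 0.** Choose $x_0\in\mathcal F^\circ$, $\Delta_0>0$, $\bar\Delta>1$, $0<\gamma_1<1<\gamma_2$ and $0<\eta<\eta_1\le\eta_2<1$. Put $k=0$.
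- **Step 1.** If $g_k=0$, stop.
- **Step 2.** Find $s_k$ satisfying (7).
- **Step 3.** Put $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta$, and $x_{k+1}=x_k$ otherwise.
- **Step 4.** Choose $\Delta_{k+1}$ as in (9), increase $k$ by one and return to Step 1.

If the algorithm stops, then $x_k$ is stationary. We therefore consider only infinite runs. The version in [12] also has stopping tests with positive tolerances. These can only cut a run short, so they play no part in the convergence theorem.

## 3. Global convergence properties

We use the assumptions of [12], except that the first is weakened from $\mathcal C^2$ to $\mathcal C^1$.

- **(AS.1)** $f\in\mathcal C^1$.
- **(AS.2)** The set $\mathcal L=\{x\in\mathcal F:f(x)\le f(x_0)\}$ is compact.
- **(AS.3)** $\|B_k\|\le\chi_B$ for some constant $\chi_B$ and all $k$.
- **(AS.4)** If $\Delta_k\to0$, then $\|s_k\|=O(\Delta_k)$.

By (7), every $x_k$ lies in $\mathcal F^\circ$. Since $-D_k^2g_k$ is a descent direction, $q_k(d_k^c)<0$, and so $\mathrm{Pred}_k>0$. Hence $\{f_k\}$ is non-increasing and the iterates stay in $\mathcal L$. In particular, $\{f_k\}$ converges and $\{g_k\}$ is bounded. Also, $\Delta_k\le\max\{\Delta_0,\bar\Delta\}$ by (9). We can thus fix a constant $C$ with

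$$C\ge\max\{\|g_k\|_1,\ \epsilon\Delta_k,\ n\chi_B\Delta_k\}\quad\text{for all }k. \tag{10}$$

Define

$$m_k^{(i)}=\min\{1,\ r_k^{(i)}/\Delta_k\}. \tag{11}$$

The first lemma contains all that we need to know about the scaling.

**Lemma 3.1** *Under* (AS.1)–(AS.3), *for all $k$ and $i$,*

$$m_k^{(i)}\le(D_k)_{ii},\qquad (D_k)_{ii}^2\,|g_k^{(i)}|\le C\,m_k^{(i)}. \tag{12}$$

*Proof* We drop the subscript $k$. On $\mathcal S$ we have $m^{(j)}=r^{(j)}/\Delta$, so for $i\in\mathcal S$, (4) and (5) give

$$D_{ii}^2\,|g^{(i)}|=t^2r^{(i)}=m^{(i)}\sum_{j\in\mathcal S}m^{(j)}|g^{(j)}|.$$

The sum lies between $m^{(i)}|g^{(i)}|>0$ and $C$, which yields both inequalities.

For $i\notin\mathcal S$ we have $D_{ii}=1\ge m^{(i)}$. Moreover, either $m^{(i)}=1$, or $|g^{(i)}|<\epsilon r^{(i)}=\epsilon\Delta m^{(i)}$. In both cases (10) gives $|g^{(i)}|\le Cm^{(i)}$. ■

Next, we bound the predicted reduction by evaluating the model at a single point.

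**Lemma 3.2** *Under* (AS.1)–(AS.3), *for all $k$,*

$$\frac{\mathrm{Pred}_k}{\Delta_k}\ge\frac{\beta}{2C^3}\,\|D_kg_k\|^4. \tag{13}$$

*Proof* We again drop $k$. By (12), $\|Dg\|^2\le C\|g\|_1\le C^2$. Put

$$\theta=\frac{\|Dg\|^2}{C^2}\le1,\qquad d=-\frac{\theta\Delta}{C}D^2g.$$

Then $\|D^{-1}d\|=\theta\Delta\|Dg\|/C\le\Delta$, and (12) gives

$$|d^{(i)}|\le\theta\Delta m^{(i)}=\theta\min\{\Delta,r^{(i)}\}.$$

Since $d^{(i)}$ has the sign of $-g^{(i)}$, the bound $|d^{(i)}|\le r^{(i)}$ shows that $x+d\in\mathcal F$. Thus $d$ belongs to the segment (6). The bound $|d^{(i)}|\le\theta\Delta$, together with $g^{\mathrm T}d=-C\theta^2\Delta$ and (10), shows that

$$q(d^c)\le q(d)\le-C\theta^2\Delta+\tfrac12n\chi_B\theta^2\Delta^2\le-\tfrac12C\theta^2\Delta.$$

By (7), $\mathrm{Pred}\ge\frac12\beta C\theta^2\Delta$, which is (13). ■

The radius update prevents the left-hand side of (13) from staying away from zero.

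**Lemma 3.3** *Under* (AS.1)–(AS.4), $\ \liminf_{k\to\infty}\mathrm{Pred}_k/\Delta_k=0$.

*Proof* Otherwise there is a $c>0$ with $\mathrm{Pred}_k\ge c\Delta_k$ for all $k$. If $\rho_k\ge\eta_1$, the step is accepted and $f_k-f_{k+1}\ge\eta_1c\Delta_k\ge\eta_1c\Delta_{k+1}/\gamma_2$. If $\rho_k<\eta_1$, then $\Delta_{k+1}\le\gamma_1\Delta_k$. So for every $k$,

$$\Delta_{k+1}\le\gamma_1\Delta_k+\frac{\gamma_2}{\eta_1c}\,(f_k-f_{k+1}). \tag{14}$$

The last term tends to zero. Hence $\limsup\Delta_k\le\gamma_1\limsup\Delta_k<\infty$, which forces $\Delta_k\to0$.

Now $\|s_k\|=O(\Delta_k)$ by (AS.4). The mean value theorem gives a point $\xi_k$ between $x_k$ and $x_k+s_k$ with

$$\mathrm{Pred}_k-\mathrm{Ared}_k=(g(\xi_k)-g_k)^{\mathrm T}s_k-\tfrac12s_k^{\mathrm T}B_ks_k.$$

This is $o(\Delta_k)$, by (AS.3) and the uniform continuity of $g$ on bounded sets. Since $\mathrm{Pred}_k\ge c\Delta_k$, we get $\rho_k\to1$. By (9), the positive sequence $\{\Delta_k\}$ is then eventually non-decreasing, which contradicts $\Delta_k\to0$. ■

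The theorem of Wang and Yuan now follows.

**Theorem 3.1** *Under* (AS.1)–(AS.4), *every infinite sequence $\{x_k\}$ generated by Algorithm* 2.1 *has a subsequence converging to a stationary point of* (1). *In particular, it is not bounded away from the stationary points.*

*Proof* By Lemmas 3.2 and 3.3 and the compactness of $\mathcal L$, there is a subsequence along which $D_kg_k\to0$ and $x_k\to x_*\in\mathcal L$. We take all limits along it.

Suppose that $g^{(i)}(x_*)\ne0$. Then $(D_k)_{ii}\to0$, so $m_k^{(i)}\to0$ by (12). As the radii are bounded, (11) gives $r_k^{(i)}\to0$. Eventually $g_k^{(i)}$ has the sign of $g^{(i)}(x_*)$. By (3), therefore, $x_*^{(i)}=l^{(i)}$ if this sign is positive, and $x_*^{(i)}=u^{(i)}$ if it is negative. This is (2). ■

## 4. Comparison with the original proof

Table 1 shows what replaces each part of the argument of Wang and Yuan.

**Table 1.** The two proofs. Equation numbers in the middle column refer to [12].

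| Task | Proof in [12] | Present proof |
|---|---|---|
| Feasibility along the scaled gradient | Estimate (28) and three cases, the last split into three more | Second inequality of Lemma 3.1 |
| Curvature term | Separate bound (16) on the norm of $D_k$ | The same inequality |
| Model decrease | One-dimensional minimization, leading to minima of three and four terms in (32)–(33) | One explicit step, giving a bound with one term |
| $\Delta_k\to0$ | Finitely or infinitely many successful iterations, then summation of the radii | One recursion |
| Stationarity of the limit | Auxiliary vector (26), estimate (34), and cases on the position of $x_*^{(i)}$ and on how often $i$ is predicted active | First inequality of Lemma 3.1 |

Much of the saving comes from estimating the vector $D_k^2g_k$ instead of the matrix $D_k$. The matrix can be arbitrarily large. For example, take $f(x)=x^{(1)}+\frac12(x^{(2)})^2$ on $x\ge0$, with $\epsilon\le1$, $x_k=(\delta,\delta)^{\mathrm T}$ and $\Delta_k=\delta\le1$. Then $\mathcal S_k=\{1,2\}$ and $(D_k)_{22}^2=1+1/\delta$. For this reason, analyses that assume a locally bounded scaling, such as [1], do not apply directly. By Lemma 3.1, however, the components of $D_k^2g_k$ never exceed $C$ in absolute value.

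The price of the simplification is the fourth power in (13). For small $\|D_kg_k\|$, the corresponding estimate in [12] is quadratic. This makes no difference to the theorem.

## 5. Conclusion

We have reproved the convergence theorem of Wang and Yuan for the same algorithm and under the same assumptions, with one derivative fewer. The formula for the scaling enters only through the two inequalities (12). The proof therefore also covers any other positive diagonal scaling that satisfies (12) with a fixed constant, provided that (AS.1)–(AS.4) hold.
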